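# How Close Is the Centre of Mass to the Bayes Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes point machine replaces the Bayes classification strategy by one linear classifier, the centre of mass of version space. For spherically Gaussian inputs, Herbrich, Graepel and Campbell bounded its excess error over the Bayes point by a quantity as large as the error itself. We determine the true order of this excess. With $m$ examples in dimension $d$ and the uniform prior, the average generalisation error of the centre of mass is at most $1+C/d^2$ times that of the Bayes classification strategy, for all $m$ and $d$ and an absolute constant $C$. The rate is optimal. If $m\ge d$ and $d$ exceeds an absolute constant, both the gap from the centre of mass to the Bayes point and the gap from the Bayes point to the Bayes strategy are of order exactly $1/(dm)$. For large $m$ the same holds under every prior with a density. The main step is to show that version space has a spectral gap of order $(m+d)^2/d$ with high probability.

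## 1. Introduction

Bayesian classification predicts by a vote among all hypotheses. For linear classifiers it is much cheaper to average the weight vectors once and to predict with the average. This is the idea of the Bayes point machine (Ruján, 1997; Herbrich et al., 2001). It involves two approximations: the vote is replaced by the best single classifier, the *Bayes point*, and the Bayes point is replaced by the posterior *centre of mass*.

Theorem 10 of Herbrich et al. (2001) bounds the cost of the second approximation in terms of the radius of version space. For $m\gg d$ this radius has order $d/m$, which is also the order of the errors being compared (Long, 1995, 2003). We show that each approximation costs $\Theta(1/(dm))$, which is smaller by a factor $d^2$.

Statistical mechanics has long predicted that the cost is negligible when $d\to\infty$ with $m/d$ fixed (Opper and Haussler, 1991; Watkin, 1993). In that limit Barbier et al. (2019) established the Bayes error rigorously and showed that message passing attains it. These results identify limits and do not give the order of either gap. At finite size, Gilad-Bachrach et al. (2004) proved that the mean of a log-concave posterior errs at most about $1.71$ times as often as the Bayes strategy, for any input distribution. For spherical inputs and the uniform prior we replace this factor by $1+C/d^2$.

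Several ideas in the proofs come from other work. Random marginals of a high-dimensional vector are Gaussian up to $O(1/d)$ for independent coordinates (Klartag and Sodin, 2012), and up to $O(\log d/d)$ for isotropic vectors satisfying a dimension-free Poincaré inequality (Bobkov et al., 2020). Our Lemma 9 exploits the same second-order effect. Minsker and Strawn (2024) and Schwank and Drton (2025) compare the mean with the geometric median, which is the Euclidean analogue of the Bayes point. The latter trace the difference to third moments when the coordinates have finite-range dependence. Our spectral gap argument combines Gaussian localisation (Eldan, 2013) with Bochner's formula, as Klartag (2023) does for general log-concave measures. Our lower bounds use the cavity method (see Talagrand, 2011).

Section 2 defines the three classifiers and states the main theorem. Section 3 describes the geometry behind it, and Section 4 discusses what remains open. The proofs are in Appendix A.

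We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $P_v$ for the orthogonal projection onto $v^\perp$. A prime on a random variable denotes an independent copy. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. *With high probability* means with probability at least $1-C\exp(-cd)$. Throughout,
$$\sigma:=\frac{d}{m+d}.$$

## 2. A Comparison of Three Bayesian Classifiers

Let $\mathcal W$ be the unit sphere in $\mathbb R^d$ and let $\operatorname{vol}$ be its uniform probability measure. A target $w^*$ is drawn from the prior, which is $\operatorname{vol}$ unless stated otherwise. The training sample $z$ consists of $m$ independent standard Gaussian inputs $x_i$ with labels $y_i=\operatorname{sign}\langle x_i,w^*\rangle$. The test input $X$ is also standard Gaussian. Only directions matter, so any rotation-invariant input law without an atom at zero gives the same errors.

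### 2.1 The Vote, the Bayes Point and the Centre of Mass

**Definition 1 (Version Space and Vote)** *Put $n_i=y_ix_i$ and $\ell_i(w)=\langle n_i,w\rangle$. The version space is*
$$V=\{w\in\mathcal W:\ell_i(w)>0\text{ for all }i\}.$$
*We write $W$ for a draw from the posterior, which is uniform on $V$, and $\mathbf E_z$, $\mathbf P_z$, $\|\cdot\|_p$ for posterior expectations, probabilities and $L^p$ norms. The vote at $x$ is $B(x)=\mathbf E_z\operatorname{sign}\langle x,W\rangle$.*

**Definition 2 (Errors and Classifiers)** *The posterior error $R_z[f]$ of a classifier $f$ is the probability, given $z$, that $f(X)\ne\operatorname{sign}\langle X,W\rangle$. Its mean over $z$ is the average generalisation error $\overline R_m$. A unit vector $v$ is identified with the classifier $\operatorname{sign}\langle\cdot,v\rangle$.*

- *The Bayes strategy is $\operatorname{sign}B$.*
- *The Bayes point (bp) is a minimiser of $R_z[v]$ over $v\in\mathcal W$.*
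- *The centre of mass (cm) is $e=\mathbf E_zW/a$, where $a=|\mathbf E_zW|$.*

The definitions give
$$R_z[v]=\frac{\mathbf E_z\angle(v,W)}{\pi},\qquad R_z[f]-R_z[\mathrm{Bayes}]=\mathbf E_X\big[|B(X)|\,\mathbf I_{f(X)B(X)<0}\big].\tag{1}$$
In particular, $R_z[\mathrm{Bayes}]\le R_z[\mathrm{bp}]\le R_z[\mathrm{cm}]$ for every sample.

### 2.2 The Cost of the Two Approximations

The bound of Herbrich et al. (2001) reads
$$\overline R_m[\mathrm{cm}]-\overline R_m[\mathrm{bp}]\le\mathbf E\,\kappa(\varepsilon),\qquad \varepsilon=\inf_{w\in V}|\langle e,w\rangle|.\tag{2}$$
Near $\varepsilon=1$ the intended expression is $\kappa(\varepsilon)=\arccos(\varepsilon)/\pi-(1-\varepsilon)/2$, which is comparable to the angular radius of $V$. Our main result is the following.

**Theorem 3 (Sharp Optimality of the Centre of Mass)** *There are absolute constants $c,C,d_0>0$ with the following properties.*

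*(a) For all $d\ge2$ and $m\ge1$,*
$$\overline R_m[\mathrm{cm}]-\overline R_m[\mathrm{bp}]\;\le\;\overline R_m[\mathrm{cm}]-\overline R_m[\mathrm{Bayes}]\;\le\;\frac{C\sqrt m}{d\,(m+d)^{3/2}},\tag{3}$$
*and*
$$\overline R_m[\mathrm{cm}]\le\Big(1+\frac C{d^2}\Big)\overline R_m[\mathrm{Bayes}].\tag{4}$$

*(b) For all $m\ge d\ge d_0$,*
$$\overline R_m[\mathrm{cm}]-\overline R_m[\mathrm{bp}]\ge\frac c{dm},\qquad \overline R_m[\mathrm{bp}]-\overline R_m[\mathrm{Bayes}]\ge\frac c{dm}.\tag{5}$$

The first inequality in (5) shows that (3) gives the exact order of the left side of (2) in this range. The second shows that no algorithm returning a classifier in $\mathcal W$ can improve the order $d^{-2}$ in (4).

There is also a frequentist consequence. By rotation invariance, the expected error of the centre of mass is the same for every target. Hence it is within a factor $1+C/d^2$ of the minimax error over all learning algorithms.

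The uniform prior is the one that Bayes point machines use. For large samples the choice of density does not matter.

**Corollary 4 (Priors with a Density)** *Let $d\ge d_0$ and let the prior have any density with respect to $\operatorname{vol}$. Define the three classifiers from its posterior. For all sufficiently large $m$, both differences in (5) lie between $c/(dm)$ and $C/(dm)$, with absolute constants $c,C$.*

Some assumption on the prior is necessary for (4). Give masses $2/3$ and $1/3$ to two orthogonal vectors. Either the sample identifies the target or the posterior equals the prior. By (1), $\overline R_m[\mathrm{cm}]/\overline R_m[\mathrm{bp}]=1+\frac2\pi\arctan\frac12>1.29$ for all $m$ and $d$.

## 3. The Geometry of Version Space

### 3.1 The Spectral Gap

**Definition 5 (Spectral Gap)** *The spectral gap $\lambda(V)$ is the largest $\lambda$ such that $\lambda\operatorname{Var}_zf(W)\le\mathbf E_z|\nabla f(W)|^2$ for all Lipschitz $f$. Its reciprocal is the Poincaré constant.*

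**Theorem 6 (Spectral Gap of Version Space)** *For every $m\ge1$, with high probability,*
$$\lambda(V)\asymp\frac d{\sigma^2}=\frac{(m+d)^2}{d}.$$

Thus a posterior draw lies at distance about $\sigma$ from the centre of mass, while its standard deviation in any one direction is only $O(\sigma/\sqrt d)$.

The curvature of the sphere gives $\lambda(V)\ge d-2$, which suffices only for $m=O(d)$. The recently proved Kannan–Lovász–Simonovits conjecture (see Bizeul et al., 2026) reduces the problem to bounding the largest eigenvalue of the posterior covariance, but does not supply that bound. We do not use it. We use instead that the gradient of a Neumann eigenfunction is tangent to every facet of $V$. The facets point in so many directions that this gradient is forced to vary quickly.

### 3.2 The Vote on the Decision Boundary

A linear classifier $v$ is close to the Bayes strategy when the vote is nearly tied on its decision boundary. Put $U_v=P_vW/|P_vW|$ and let $\xi$ be standard Gaussian in $v^\perp$. The signs of two standard normal variables with correlation $r$ have correlation $\frac2\pi\arcsin r$. Therefore
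$$\mathbf E_\xi B(\xi)^2=\frac2\pi\mathbf E_z\arcsin\langle U_v,U_v'\rangle=\frac2\pi\Big(|\mathbf E_zU_v|^2+\frac16|\mathbf E_zU_v^{\otimes3}|^2+\cdots\Big),\tag{6}$$
and every term of the series is non-negative.

Theorem 6 will imply that the whole series is $O(d^{-2})$ at $v=e$. The first term yields the lower bound on the gap between the centre of mass and the Bayes point. The second yields the lower bound on the gap between the Bayes point and the vote.

## 4. Discussion and Conclusion

For spherical inputs and $m\ge d\ge d_0$, each of the two approximations in the Bayes point machine increases the error by a fraction of order exactly $d^{-2}$. Computing the true Bayes point in place of the centre of mass would therefore reduce the excess over the Bayes strategy by only a constant factor.

We have not computed the constants, and we do not prove lower bounds for $m<d$. For non-uniform priors, the sample size required in Corollary 4 depends on the prior and on $d$. As in (2), the labels are noise free and the inputs are spherical in feature space. The sharp rate for anisotropic kernel features remains open.

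## Appendix A. Proofs

### A.1 Standard Tools

**(F1)** Consider a density proportional to $\exp(-\psi)$ on a geodesically convex subset of $\mathcal W$, with $\operatorname{Hess}\psi+(d-2)\ge K>0$. Then $\operatorname{Var}f\le K^{-1}\mathbf E|\nabla f|^2$ and $\operatorname{Ent}f^2\le2K^{-1}\mathbf E|\nabla f|^2$. The same holds with $K=1$ for a standard Gaussian conditioned on a convex set. A bounded change of $\psi$ changes these constants by a bounded factor. A Poincaré constant $\eta$ implies $\|f-\mathbf Ef\|_p\le Cp\sqrt\eta$ for 1-Lipschitz $f$ (Bakry et al., 2014; Wang, 2014).

**(F2)** A log-concave density on the line is at most the reciprocal of its standard deviation. An isotropic log-concave density in the plane is at least $c$ on the centred disc of radius $1/9$ (Lovász and Vempala, 2007). A non-negative log-concave variable $A$ satisfies $\operatorname{sd}A\le\mathbf EA$ and $\mathbf P(A<\mathbf EA/4)\le1/4$ (Barlow and Proschan, 1975).

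**(F3)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2)$. With the same exceptional probability, a $k\times d$ Gaussian matrix has operator norm at most $\sqrt k+\sqrt d+t$. For $k\ge C_1d$ independent identically distributed points in $\mathbb R^d$, the empirical frequencies of all half-spaces are within $1/50$ of their probabilities, except with probability $C\exp(-ck)$ (Vershynin, 2018). We take $C_1\ge10$ to be an integer.

**(F4)** On a smooth convex domain in $\mathcal W$, a function $f\in H^2$ with zero normal derivative satisfies $\int(|\operatorname{Hess}f|^2+(d-2)|\nabla f|^2)\le\int(\Delta f)^2$ (Reilly, 1977).

We repeatedly use that, given $z$, the target $w^*$ has the same law as $W$.

### A.2 The Size of Version Space

The following estimates are of a familiar kind (compare Long, 1995, 2003). We give the proof because its construction is needed later.

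**Lemma 7 (Size of Version Space)**

*(i) $\mathbf E(\operatorname{diam}V)^2\le C\sigma^2$.*

*(ii) With probability at least $1-2\cdot4^{1-d}$, we have $\operatorname{vol}V\ge(\sigma/24)^{d-1}$. Moreover, $\overline R_m[\mathrm{Bayes}]\ge c\sigma$.*

*(iii) If $m\ge d/2$, then $a\ge c$ with high probability. If $2\le m\le d$, then $\mathbf E[1/a]\le C\sqrt{d/m}$.*

**Proof** Write $n_i=b_iw^*-g_i$ with $g_i\perp w^*$. Given $w^*$, the $b_i$ are half-normal, the $g_i$ are standard Gaussian in $w^{*\perp}$, and all are independent.

(i) For $C_1d\le k\le m/4$, let $I$ index the $k$ smallest $b_i$ and put $\rho=4k/m$. Note that $\mathbf P(b_i\le\rho)\ge\rho/2$. By Chernoff's bound and (F3), except with probability $C\exp(-ck)$, the following hold for all $u\perp w^*$:
$$\max_{i\in I}b_i\le\rho,\qquad\sum_{i\in I}\langle g_i,u\rangle^2\le9k|u|^2,\tag{7}$$
$$\#\{i\in I:\langle g_i,u\rangle\ge|u|\}\ge\frac k{10},\qquad\#\{i\in I:\langle g_i,u\rangle<-2|u|\}\le\frac k{20}.\tag{8}$$
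Let $V_i$ be the version space with example $i$ omitted. If $\alpha w^*+u\in V_i$ with $u\perp w^*$, then some $j\in I\setminus\{i\}$ satisfies $|u|\le\langle g_j,u\rangle<b_j\alpha$. Hence
$$V\subseteq V_i\subseteq\{w:\angle(w,w^*)\le\rho\}.\tag{9}$$
Summing the resulting tail bounds over $k$, and using $\operatorname{diam}V\le\pi$, proves (i). For $m<4C_1d$ the claim is trivial.

(ii) The hyperplanes $x_i^\perp$ cut out at most $2\sum_{j<d}\binom{m-1}j\le2(6/\sigma)^{d-1}$ cells (Cover, 1965). Each cell is the version space with probability equal to its volume. This proves the first claim.

Under $\operatorname{vol}$, the density of $|P_vw|$ is proportional to $t^{d-2}(1-t^2)^{-1/2}$, so $\operatorname{vol}\{|P_vw|\le t\}\le t^{d-1}$. On the event of the first claim we therefore have
$$\mathbf P_z(|P_vW|\le t)\le(24t/\sigma)^{d-1}\quad\text{for all }v\in\mathcal W,\ t>0.\tag{10}$$
On this event $R_z[\mathrm{Bayes}]\ge\frac14\mathbf E_X(1-B^2)=\frac1{2\pi}\mathbf E_z\angle(W,W')\ge c\sigma$.

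(iii) Let $v$ be the direction of $\sum_in_i$. Then $\langle v,\cdot\rangle>0$ on $V$, we have $a\ge\mathbf E_z\langle v,W\rangle$, and
$$\langle v,w^*\rangle^{-1}\le1+\Big|\sum_i g_i\Big|\Big/\sum_i b_i.$$
For $m\ge d/2$ the right side is at most $C$ with high probability. By Markov's inequality, $\mathbf P_z(\langle v,W\rangle\ge1/C)\ge1/2$ with high probability, and then $a\ge c$.

For $m\ge2$, Jensen's inequality gives $\mathbf E[1/a]\le\mathbf E\langle v,w^*\rangle^{-1}$ and $\mathbf E[m/\sum b_i]\le\mathbf E[2/(b_1+b_2)]<\infty$. Since $\mathbf E|\sum g_i|\le\sqrt{md}$, the last claim follows. ∎

### A.3 The Spectral Gap: Proof of Theorem 6

We may assume that $d$ is large. Testing the Poincaré inequality on the coordinates gives $\lambda(V)\,\mathbf E_z|W-ae|^2\le d$. Together with (10), this proves the upper bound.

For the lower bound put $k=C_1d$. If $m<40k$, apply (F1) with $\psi=0$. Otherwise $\rho=4k/m\le1/10$ and $\rho\asymp\sigma$, and (7)–(9) hold with high probability.

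Call a field $F\in H^1(V;\mathbb R^d)$ *admissible* if $F(w)\perp w$ and, for every $i$, the function $\langle F,n_i\rangle$ has zero trace on the facet $\partial V\cap\{\ell_i=0\}$.

**Step 1: a slowly varying admissible field.** Let $f$ be a Neumann eigenfunction on $V$ with eigenvalue $\lambda=\lambda(V)$. We use the usual approximation argument for convex domains (see Grisvard, 1985, Chapter 3).

Choose smooth convex domains $\Omega_j$ decreasing to $\overline V$. Solve $(\lambda-\Delta)f_j=2\lambda f\mathbf I_V$ on $\Omega_j$ with Neumann conditions. The spectral theorem gives $\int f_j^2\le4\int_Vf^2$ and $\int(\Delta f_j)^2\le4\lambda^2\int_Vf^2$. By (F4), the $f_j$ are bounded in $H^2(\Omega_j)$. Any weak limit on $V$ solves the same weak Neumann problem on $V$, and so equals $f$.

Thus $f\in H^2(V)$, and $F=\nabla f$ is admissible. As a map into $\mathbb R^d$ it satisfies $|\nabla F|^2=|\operatorname{Hess}f|^2+|F|^2$. Passing to the limit in (F4) gives
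$$\mathbf E_z|\nabla F|^2\le4\lambda^2\,\mathbf E_zf^2=4\lambda\,\mathbf E_z|F|^2.\tag{11}$$

**Step 2: many constraints matter locally.** Reveal $Y=w^*+\rho N/\sqrt d$, where $N$ is an independent standard Gaussian vector. The law $\nu$ of $w^*$ given $(z,Y)$ has density proportional to $\exp(-d|Y-w|^2/(2\rho^2))$ on $V$. Define $\nu_i$ by the same formula on $V_i$. Write $u=P_{w^*}w$, and let $\bar u,\bar u_i$ be its means under $\nu,\nu_i$.

Fix $i\in I$ and condition on $w^*$, $N$, all the $b_j$, and all $g_j$ with $j\neq i$. Suppose that $|Y-w^*|\le2\rho$, that $V_i$ lies in the cap in (9), and that $\operatorname{vol}V_i\ge(\sigma/24)^{d-1}$. These conditions do not involve $g_i$, and they hold with high probability.

Since $\langle Y,w\rangle\ge1/2$ on $V_i$, (F1) shows that $\nu_i$ has Poincaré constant at most $2\rho^2/d$. Its density with respect to $\operatorname{vol}$ is at most $\exp(9d/2)(24/\sigma)^{d-1}$. The set $\{w\in V_i:|u-\bar u_i|\le\epsilon\rho\}$ has Euclidean diameter at most $4\epsilon\rho$, and hence volume at most $(4\epsilon\rho)^{d-1}$. For a small absolute $\epsilon>0$, its $\nu_i$-measure is therefore at most $1/2$.

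It follows that
$$H(g)=\int\min\big\{1,(\langle g,u-\bar u_i\rangle/\rho-4)_+\big\}\,d\nu_i$$
is $\sqrt{2/d}$-Lipschitz in $g$ and has Gaussian mean at least $2p$, for an absolute constant $p>0$. By (F3) and a union bound over $I$, with high probability
$$\nu_i\big(\langle g_i,u-\bar u_i\rangle>4\rho\big)\ge p\quad\text{for all }i\in I.\tag{12}$$

Let $J=\{i\in I:\langle g_i,\bar u\rangle\ge-2|\bar u|\}$. By (8), $J$ omits at most $k/20$ indices of $I$. The measure $\nu$ is $\nu_i$ conditioned on $\ell_i>0$. So for $i\in J$,
$$-\langle g_i,\bar u_i\rangle\le\int\ell_i\,d\nu_i\le\int\ell_i\,d\nu\le\rho+2|\bar u|\le3\rho.$$
On the event in (12) we then have $\langle g_i,u\rangle>\rho$, and hence $\ell_i<0$. Thus $\nu_i(V_i\setminus V)\ge p$ for every $i\in J$.

**Step 3: a local inequality.** Let $F$ be any admissible field and let $i\in J$. Extended by zero, $\langle F,n_i\rangle$ belongs to $H^1(V_i)$. It vanishes on a set of $\nu_i$-measure at least $p$, so its variance is at least $p$ times its second moment. The Poincaré inequality for $\nu_i$ gives
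$$p\int\langle F,n_i\rangle^2d\nu\le\frac{2\rho^2}d\int|\nabla\langle F,n_i\rangle|^2d\nu.$$

We sum over $J$. By (7), $\sum_J|\nabla\langle F,n_i\rangle|^2\le20k|\nabla F|^2$. Since $F(w)\perp w$, we have $|\langle F,w^*\rangle|\le\rho|F|$. By (8), at each point at least $k/20$ indices in $J$ then satisfy
$$|\langle F,n_i\rangle|\ge|P_{w^*}F|-\rho^2|F|\ge|F|/2.$$
Consequently, with high probability,
$$\int|F|^2d\nu\le\frac{C\sigma^2}d\int|\nabla F|^2d\nu\quad\text{for all admissible }F.\tag{13}$$

**Step 4: removing the extra observation.** Property (13) depends only on $(z,Y)$. Let $\zeta(w)$ be the probability over $N$ that it fails at $(z,w+\rho N/\sqrt d)$. By Markov's inequality, with high probability over $z$ we have $\mathbf E_z\zeta\le\exp(-t)$, where $t=cd$. As $0\le\zeta\le1$, this implies $\mathbf E_z\exp(t\zeta)\le2$.

Also with high probability, $V$ lies in a cap of radius $\rho$ about some $w_0$. The potential $-\langle w_0,w\rangle/\rho^2$ has oscillation at most $1/2$ and Hessian at least $1/(2\rho^2)$ there. So (F1) gives $\operatorname{Ent}_z|F|^2\le C\sigma^2\mathbf E_z|\nabla F|^2$. The variational inequality for entropy now yields
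$$t\,\mathbf E_z[\zeta|F|^2]\le C\sigma^2\mathbf E_z|\nabla F|^2+(\log2)\,\mathbf E_z|F|^2.$$
Averaging (13) over $Y$ given $z$, we obtain
$$\mathbf E_z|F|^2\le\frac{C\sigma^2}d\mathbf E_z|\nabla F|^2+\mathbf E_z[\zeta|F|^2]\le\frac{C\sigma^2}d\mathbf E_z|\nabla F|^2+\frac Cd\mathbf E_z|F|^2.$$
For large $d$ the last term can be absorbed. Comparison with (11) gives $\lambda\ge cd/\sigma^2$. ∎

### A.4 Regular Samples

Call a sample *regular* if (10) holds, $\lambda(V)\ge cd/\sigma^2$ and $a\ge c$. For $m\ge d/2$, samples are regular with high probability. Write
$$W=(a+q)e+Z,\qquad Z=P_eW,\qquad U=U_e,\qquad s=\sqrt{1-a^2},\qquad\beta=|Z|/s,$$
so that $q$ and $Z$ are centred. Put
$$\Sigma=\mathbf E_z[Z\otimes Z],\qquad\omega=\mathbf E_zq^2,\qquad\tau=\mathbf E_z[qZ].$$
For a regular sample, large $d$, a unit vector $\theta$ and fixed $p$,
$$s^2\asymp\operatorname{tr}\Sigma\asymp\sigma^2,\qquad\|\Sigma\|_{\rm op}\le\frac{C\sigma^2}d,\qquad\operatorname{tr}\Sigma^2\asymp\frac{\sigma^4}d,\qquad\|q\|_p\le\frac{C_p\sigma^2}{\sqrt d},\tag{14}$$
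$$\|\beta-1\|_p+\|\langle\theta,U\rangle\|_p+\|\langle U,U'\rangle\|_p\le\frac{C_p}{\sqrt d}.\tag{15}$$

To verify these, note that $s^2=\mathbf E_z|W-ae|^2$. The first three estimates follow from (10) and the Poincaré inequality for linear functions. Next, $a+q=1-|W-e|^2/2$, where $|W-e|$ is 1-Lipschitz with mean $O(\sigma)$. So (F1) gives the bound on $q$. Finally, (15) follows from (F1) and the identities
$$\beta^2-1=-(2aq+q^2)/s^2,\qquad U=Z/s+(1-\beta)U.\tag{16}$$

### A.5 The Upper Bound: Proof of Theorem 3(a)

Let $G=RW$, where $R$ is an independent $\chi_d$ variable. Then $G$ is a standard Gaussian vector conditioned on the cone over $V$. In particular it is log-concave.

**Lemma 8 (Reduction to the Decision Boundary)** *Let $\xi$ be standard Gaussian in $e^\perp$ and put $S(\xi)=\|\langle\xi,W\rangle\|_2$. For every sample,*
$$R_z[\mathrm{cm}]-R_z[\mathrm{Bayes}]\le\frac Ca\,\mathbf E_\xi\big[S(\xi)B(\xi)^2\big].$$

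**Proof** By Gaussian integration by parts, $\mathbf E_zG$ is a non-negative combination of the inner normals $n_i$. Hence $A=\langle e,G\rangle\ge0$.

Fix $\xi\ne0$. The variable $T=\langle\xi,G\rangle$ is centred, and $u:=\operatorname{sd}T/\mathbf E_zA\le CS(\xi)/a$. The function $t\mapsto B(\xi+te)=\mathbf E_z\operatorname{sign}(T+tA)$ is continuous and non-decreasing. Since $B$ is odd, we may suppose that $B(\xi)\le0$. On the line $\xi+te$, the integrand in (1) then vanishes outside an interval $0<t<t_*$ with $B(\xi+t_*e)=0$. Inside the interval it is at most $|B(\xi)|$.

By (F2) and Chebyshev's inequality, $\mathbf P_z(T+tA<0)\le1/4+16u^2/t^2$. Thus $t_*\le8u$.

Make $(T,A)$ isotropic by an affine map with first coordinate $T/\operatorname{sd}T$. On the disc of radius $1/9$ we have $A\ge\frac89\mathbf E_zA$. So (F2) gives
$$|B(\xi)|=2\mathbf P_z(-t_*A<T<0)\ge c\min\{t_*/u,1\}\ge ct_*/(8u).$$
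Integrating over $t$, and then over $\xi$, proves the lemma. ∎

**Lemma 9 (Arcsine Bound)** *If a random vector $Q$ in the unit ball has Poincaré constant at most $\eta$, then*
$$\mathbf E\arcsin\langle Q,Q'\rangle\le C\big(|\mathbf EQ|^2+\eta^2\,\mathbf E|Q|^2\big).$$

**Proof** Put $b=|\mathbf EQ|$ and use $\arcsin t\le t+t^3/6+t^4$ on $[-1,1]$. The linear term equals $b^2$. By (F1), the quartic term is at most $C(b^4+\eta^2)\mathbf E|Q|^2$.

For a symmetric matrix $M$ with $|M|=1$, we have $|\langle Q,MQ\rangle|\le1$ and
$$\operatorname{Var}\langle Q,MQ\rangle\le4\eta\,\mathbf E|MQ|^2\le4\eta(\eta+b^2).$$
By duality and the Cauchy–Schwarz inequality,
$$\mathbf E\langle Q,Q'\rangle^3=\sum_j|\mathbf E[Q_j\,Q\otimes Q]|^2\le2b^2+8\eta(\eta+b^2)\mathbf E|Q|^2.$$
Since $2\eta b^2\le\eta^2+b^4$ and $b\le1$, the claim follows. ∎

We now prove (3). Since $e\in V$, we have $R_z[\mathrm{cm}]\le\operatorname{diam}V$. Lemma 7(i) therefore settles the case of bounded $d$, and we assume that $d$ is large. Whenever $S(\xi)\le C\sigma|\xi|/\sqrt d$ for all $\xi$, Lemma 8 and the tail bound for $|\xi|$ give
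$$R_z[\mathrm{cm}]-R_z[\mathrm{Bayes}]\le\frac{C\sigma}a\big(\mathbf E_\xi B(\xi)^2+\exp(-cd)\big).\tag{17}$$

**The case $m\ge d/2$.** By Lemma 7(i) and the Cauchy–Schwarz inequality, irregular samples contribute at most $C\sigma\exp(-cd)$. For a regular sample (17) applies. By (15) and (16),
$$|\mathbf E_zU|=|\mathbf E_z(1-\beta)U|\le C/d.$$
The vector $Q=Z/\max\{|Z|,s/2\}$ is a $(2/s)$-Lipschitz function of $W$, so its Poincaré constant is at most $C/d$. It differs from $U$ with probability at most $16\|\beta-1\|_4^4\le C/d^2$. Hence (6) and Lemma 9 give $\mathbf E_\xi B(\xi)^2\le C/d^2$. The average gap is at most $C\sigma/d^2$, which is (3) in this range.

**The case $m<d/2$.** Here $\sigma\ge2/3$ and $G$ has Poincaré constant at most 1, so (17) applies to every sample. Let $\mathcal L$ be the span of the inputs, which contains $e$. Then $P_eG=G_1+G_2$, where $G_2$ is standard Gaussian in $\mathcal L^\perp$ and independent of $G_1\in\mathcal L$. The vector $G_1$ is centred and has Poincaré constant at most 1, so $\mathbf E_z|G_1|^2\le m$.

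Condition on the length $\chi$ of the component of $\xi$ in $\mathcal L^\perp$. The calculation leading to (6) gives
$$\mathbf E_\xi[B(\xi)^2\mid\chi]=\frac2\pi\mathbf E_z\arcsin\langle Q,Q'\rangle,\qquad Q=\frac{G_1}{\sqrt{\chi^2+|G_1|^2}}.$$
This $Q$ has Poincaré constant at most $\chi^{-2}$, and $\mathbf E_z|Q|^2\le m\chi^{-2}$. Moreover,
$$|\mathbf E_zQ|^2\le\operatorname{Var}_z\big[(\chi^2+|G_1|^2)^{-1/2}\big]\le m\chi^{-6}.$$
Lemma 9 yields $\mathbf E_\xi B(\xi)^2\le Cm\,\mathbf E\chi^{-6}\le Cm/d^3$. For $m\ge2$, (17) and Lemma 7(iii) bound the average gap by $C\sqrt m/d^{5/2}$, as required. For $m=1$ we have $G_1=0$, and the gap is zero by Lemma 8.

Finally, (4) follows from (3) and Lemma 7(ii). ∎

### A.6 The Effect of One More Example

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $T_h$ be an $N(h,1)$ variable conditioned to be positive, and put $r=\varphi(h)/\Phi(h)$. Its mean, second moment and variance are
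$$M=h+r,\qquad M_2=1+hM,\qquad D=1-rM.$$
In this subsection, $o(\cdot)$ and $O(\cdot)$ hold in probability over $\xi$ as $d\to\infty$, uniformly in $m$, in $h\in[0,1]$ and in the regular sample.

**Lemma 10 (Cavity Expansion)** *Let $z$ be regular and let $\xi$ be standard Gaussian in $e^\perp$. Put $x=(hs/a)e+\xi$ and $L=\langle x,W\rangle/s$. Let a subscript $+$ refer to the sample enlarged by $(x,+1)$. Then $\mathbf P_z(L>0)=\Phi(h)+o(1)$, we have $\mathbf E_+L^j=\mathbf ET_h^j+o(1)$ for $j\le3$, and*
$$a_+s\,\langle\tau_+,x\rangle=asD\,\langle\tau,\xi\rangle+r\big(D\operatorname{tr}\Sigma^2-M_2\,\omega\big)+o(\sigma^4/d).\tag{18}$$

**Proof** We have $L=\alpha+\beta\langle\xi,U\rangle$ with $\alpha=h(1+q/a)$. Let $\phi(t)=t^j\mathbf I_{t>0}$ with $0\le j\le3$, and let $\Psi(h)=\mathbf E\phi(h+g)$ for a standard normal $g$. Primes on $\Psi$ denote derivatives. Expand
$$\phi(\alpha+\beta g)=\sum_n\gamma_n(\alpha,\beta)H_n(g)$$
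in orthonormal Hermite polynomials.

The coefficients are smooth for $\beta>0$, and $\sum_n\gamma_n^2\le C(1+|\alpha|+\beta)^6$. At $(h,1)$ we have $\gamma_0=\Psi$, $\gamma_1=\partial_\alpha\gamma_0=\Psi'$ and $\sqrt2\gamma_2=\partial_\beta\gamma_0=\Psi''$. Taylor's formula and (14)–(16) therefore give
$$\phi(L)=\Psi+\Big(\frac{h\Psi'}a-\frac{a\Psi''}{s^2}\Big)q+\delta_0+\frac{\Psi'}s\langle\xi,Z\rangle+\frac{\Psi''}2\mathcal Q+\mathcal R,\tag{19}$$
where
$$\mathcal Q=\frac{\langle\xi,Z\rangle^2-|Z|^2}{s^2},\qquad\mathcal R=\sum_{n\ge1}\delta_nH_n(\langle\xi,U\rangle).$$
The $\delta_n$ are functions of $W$ that do not depend on $\xi$. They satisfy
$$\|\delta_0\|_p\le\frac{C_p}d,\qquad\|\delta_1\|_p+\|\delta_2\|_p\le\frac{C_p}{\sqrt d},\qquad\Big\|\sum_n\delta_n^2\Big\|_p\le C_p.$$

Recall that $\mathbf E_\xi[H_n(\langle\xi,U\rangle)H_l(\langle\xi,U'\rangle)]=\mathbf I_{n=l}\langle U,U'\rangle^n$. By (15) and Hölder's inequality, every scalar or vector function $Q$ of $W$ satisfies
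$$\mathbf E_\xi|\mathbf E_zQ\mathcal R|^2\le Cd^{-3/2}\|\langle Q,Q'\rangle\|_2,\qquad\mathbf E_\xi|\mathbf E_zQ\mathcal Q|^2\le Cd^{-1}\|\langle Q,Q'\rangle\|_2.$$
For $Q=q$ the second bound can be improved. A quadratic form in $Z$ whose matrix has norm one has variance at most $C\sigma^4/d^2$, by the Poincaré inequality. Since $q$ is centred,
$$\mathbf E_\xi(\mathbf E_zq\mathcal Q)^2=2s^{-4}|\mathbf E_z[q\,Z\otimes Z]|^2\le C\omega/d^2.$$
Also $\|\langle Z,Z'\rangle\|_2\le C\sigma^2/\sqrt d$, and $|\mathbf E_zfZ|\le C\sigma\|f\|_2/\sqrt d$ for scalar $f$.

Multiplying (19) by $1$, $q^2$, $Z$ and $q$ in turn, we obtain
$$\begin{aligned}
\mathbf E_z\phi(L)&=\Psi+o(1),\\
\mathbf E_zq^2\phi(L)&=\Psi\omega+o(\sigma^4/d),\\
\mathbf E_zZ\phi(L)&=\Psi'\,\Sigma\xi/s+o(\sigma/\sqrt d),\\
\mathbf E_zq\phi(L)&=\Psi'\big(\langle\tau,\xi\rangle/s+h\omega/a\big)-\Psi''a\omega/s^2+o(\sigma^2/d).
\end{aligned}$$
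The main terms are $O(1)$, $O(\sigma^4/d)$, $O(\sigma/\sqrt d)$ and $O(\sigma^2/d)$, respectively. The new posterior is the old one conditioned on $L>0$, so the first line proves the first two assertions.

For $j=0$ the triple $(\Psi,\Psi',\Psi'')$ is $(\Phi,\varphi,-h\varphi)$, and for $j=1$ it is $(M\Phi,\Phi,\varphi)$. It follows that $\mathbf E_+q=O(\sigma^2/d)$ and
$$\begin{aligned}
\mathbf E_+Z&=r\,\Sigma\xi/s+o(\sigma/\sqrt d),\\
\operatorname{Cov}_+(Z,L)&=D\,\Sigma\xi/s+o(\sigma/\sqrt d),\\
\operatorname{Cov}_+(q,L)&=D\big(\langle\tau,\xi\rangle/s+h\omega/a\big)-rM_2a\omega/s^2+o(\sigma^2/d).
\end{aligned}$$
In particular $|e_+-e|=O(\sigma/\sqrt d)$. Since $\operatorname{Var}_+\le\operatorname{Var}_z/\mathbf P_z(L>0)$, we get $\operatorname{Var}_+\langle e_+-e,W\rangle=O(\sigma^4/d^2)$. Together with the expansion for $q^2$, this gives $\omega_+=\omega+o(\sigma^4/d)$. Chebyshev's inequality and (14) give $|\Sigma\xi|^2=\operatorname{tr}\Sigma^2+o(\sigma^4/d)$.

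Finally, $\tau_+=\operatorname{Cov}_+(\langle e_+,W\rangle,W)-\omega_+e_+$, so
$$\frac{a_+}s\langle\tau_+,x\rangle=(a+\mathbf E_+q)\operatorname{Cov}_+(q,L)+\langle\mathbf E_+Z,\operatorname{Cov}_+(Z,L)\rangle-\omega_+\mathbf E_+L.$$
Substituting the expansions, and using $hD-M=-rM_2$ and $a^2+s^2=1$, gives (18). ∎

### A.7 The Lower Bounds: Proof of Theorem 3(b)

**Lemma 11 (Many Skewed Directions)** *Let $m\ge d\ge d_0$. With probability at least $c$, the sample is regular and there is a set $J$ of at least $cd$ indices such that*
$$\mathbf E_z\ell_i\le C\sigma,\qquad\mathbf E_z(\ell_i-\mathbf E_z\ell_i)^3\ge c\sigma^3,\qquad|\langle\tau,n_i\rangle|\ge c\sigma^3/d\quad(i\in J),\tag{20}$$
$$\sum_{i\in J}\langle u,n_i\rangle^2\le Cd\,|u|^2\quad(u\in\mathbb R^d).\tag{21}$$

**Proof** At $h=0$, the third central moment of $T_h$ is $\sqrt{2/\pi}\,(4/\pi-1)>0$, and the derivative of $D/M_2$ is $\sqrt{2/\pi}\,(6/\pi-2)<0$. Fix $h_0\in(0,1]$ such that both stay bounded away from zero on $[0,h_0]$. Whatever the value of $\omega/\operatorname{tr}\Sigma^2$, the function $D/M_2$ differs from it by at least $c$ on half of this interval. For such $h$ and a regular sample, (14) gives
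$$|D\operatorname{tr}\Sigma^2-M_2\omega|\ge c\sigma^4/d.$$

Apply Lemma 10 to the first $m-1$ examples, which are regular with high probability, and to $x=x_m$. The values of $\sigma$ for $m-1$ and $m$ differ by a factor of at most 2. Three events are needed.

- The variable $h=a\langle e,x_m\rangle/s$ lies in the set just described. This has probability at least $c\sigma$.
- The two main terms in (18) do not have opposite signs, and the error terms in Lemma 10 are negligible. Given $h$, this has probability at least $1/3$, by the symmetry of $\xi$.
- The label $y_m$ is $+1$. Given such an $x_m$, this has probability $\mathbf P_z(L>0)\ge1/3$.

Thus index $m$ satisfies (20), for the full sample, with probability at least $c\sigma$. By exchangeability the same holds for every index.

Let $I=\{i:b_i\le2C\sigma\}$, with $C$ as in (20), and let $J$ consist of the indices in $I$ that satisfy (20). Condition (20) depends only on $z$, and $b_i=\ell_i(w^*)$. By Markov's inequality given $z$, an index satisfying (20) lies in $I$ with probability at least $1/2$. Hence $\mathbf E|J|\ge cm\sigma\ge cd/2$.

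The variable $|I|$ is binomial with mean at most $Cd$, so $\mathbf E|J|^2\le Cd^2$. The Paley–Zygmund inequality gives $\mathbf P(|J|\ge cd)\ge c$. Finally, with high probability the sample is regular, $|I|\le Cd$, and (21) holds even with $I$ in place of $J$, by (F3). ∎

Both gaps are non-negative for every sample, and $\sigma/d^2\asymp1/(dm)$ for $m\ge d$. It therefore suffices to bound each gap below by $c\sigma/d^2$ on the event of Lemma 11.

**From the centre of mass to the Bayes point.** By (20) and (21), $|\tau|\ge c\sigma^3/d$. The identities (16) give
$$U-\frac Zs-\frac{aqZ}{s^3}=\frac12\Big((1-\beta)^2(2+\beta)+\frac{\beta q^2}{s^2}\Big)U.$$
The scalar factor on the right has $L^2$ norm $O(1/d)$. So (15) yields $|\mathbf E_zU-a\tau/s^3|\le Cd^{-3/2}$, and hence $|\mathbf E_zU|\ge c/d$.

Put $\Theta=\angle(e,W)$. The exponential map $\operatorname{Exp}_e$ of the sphere is 1-Lipschitz. For $u\perp e$, therefore,
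$$\angle(\operatorname{Exp}_eu,W)\le|\Theta U-u|\le\Theta-\langle u,U\rangle+\frac{|u|^2}{2\Theta}.$$
By (10), $\mathbf E_z\Theta^{-1}\le C/\sigma$. Choosing $u=\mathbf E_zU/\mathbf E_z\Theta^{-1}$ and using (1), we obtain
$$R_z[\mathrm{cm}]-R_z[\mathrm{bp}]\ge\frac{|\mathbf E_zU|^2}{2\pi\,\mathbf E_z\Theta^{-1}}\ge\frac{c\sigma}{d^2}.$$

**From the Bayes point to the Bayes strategy.** Let $v$ be the Bayes point. Differentiating (1) gives $\mathbf E_zU_v=0$. We first show that $U_v$ is close to $U$.

Put $s_v=\mathbf E_z|P_vW|$. By (10) and the minimality of $v$, we have $c\sigma\le s_v\le\mathbf E_z\Theta\le C\sigma$. By (F1), $\big\||P_vW|-s_v\big\|_2\le C\sigma/\sqrt d$. The identity
$$aP_ve=\mathbf E_zP_vW=\mathbf E_z\big[(|P_vW|-s_v)U_v\big]$$
first gives $|\mathbf E_zP_vW|\le C\sigma/\sqrt d$. For unit $\theta$ we then have
$$s_v\|\langle\theta,U_v\rangle\|_2\le\|\langle\theta,P_vW\rangle\|_2+\big\||P_vW|-s_v\big\|_2\le C\sigma/\sqrt d.$$
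Using the identity again gives $\|P_v-P_e\|_{\rm op}=|P_ve|\le C\sigma/d$. Hence $|U_v-U|\le C\sigma/(d|Z|)$, and (10) gives $\|U_v-U\|_3\le C/d$.

Let $i\in J$. By (21), $|n_i|^2\le Cd$, so $\|\ell_i-\mathbf E_z\ell_i\|_3\le C\sigma$. Moreover, $\langle Z,n_i\rangle=\ell_i-\mathbf E_z\ell_i-q\,\mathbf E_z\ell_i/a$. Together with (14)–(16) and (20), this shows that
$$\big\|\langle U_v,n_i\rangle-(\ell_i-\mathbf E_z\ell_i)/s\big\|_3\le C/\sqrt d.$$
By (20), $\mathbf E_z\langle U_v,n_i\rangle^3\ge c$. On the other hand, (21) gives
$$\Big|\sum_{i\in J}n_i^{\otimes3}\Big|^2=\sum_{i,j\in J}\langle n_i,n_j\rangle^3\le Cd\sum_{i,j\in J}\langle n_i,n_j\rangle^2\le C|J|d^3.$$
By the Cauchy–Schwarz inequality, $|\mathbf E_zU_v^{\otimes3}|^2\ge c|J|/d^3\ge c/d^2$. So (6) gives $\mathbf E_\xi B(\xi)^2\ge c/d^2$ for $\xi$ standard Gaussian in $v^\perp$.

It remains to convert this into excess error. The function $\xi\mapsto\operatorname{sd}_z\langle\xi,W\rangle$ is $C\sigma/\sqrt d$-Lipschitz and has mean square at least $s^2-C\sigma^2/d$. By (F3), it is at least $c\sigma$ with high probability. For such $\xi$ we have $\operatorname{sd}_z\langle\xi,G\rangle\ge c\sigma\sqrt d$. Since $\mathbf P(R\le\sqrt{2d})\ge1/2$, (F2) gives
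$$|B(\xi+tv)-B(\xi)|\le2\mathbf P_z\big(|\langle\xi,W\rangle|\le|t|\big)\le4\mathbf P_z\big(|\langle\xi,G\rangle|\le\sqrt{2d}\,|t|\big)\le\frac{C|t|}\sigma.$$
If $t$ has sign opposite to $B(\xi)$ and $|t|\le c\sigma|B(\xi)|$, then $v$ opposes a vote of size at least $|B(\xi)|/2$ at $\xi+tv$. By (1),
$$R_z[\mathrm{bp}]-R_z[\mathrm{Bayes}]\ge c\sigma\big(\mathbf E_\xi B(\xi)^2-C\exp(-cd)\big)\ge\frac{c\sigma}{d^2}.\qquad\blacksquare$$

### A.8 Other Priors: Proof of Corollary 4

Fix $d$ and a prior density $p$. Let $\delta(z)$ be the total variation distance between its posterior and the uniform law on $V$. The mean of $\delta$ under the prior $p$ equals
$$\tfrac12\,\mathbf E\big|p(w^*)-\mathbf E[p(w^*)\mid z]\big|,$$
computed under the uniform prior. An infinite sample determines $w^*$, so this tends to zero by martingale convergence.

Suppose that $\Delta=\operatorname{diam}V\le1$. Replacing the posterior by the uniform law on $V$ changes each of the three posterior errors by at most $C\sqrt d\,\Delta\delta$, for the following reasons.

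- For every $v$, the function $\angle(v,\cdot)$ oscillates by at most $\Delta$ on $V$. So $R_z[v]$ and its minimum over $v$ change by at most $\Delta\delta$.
- The centre of mass moves by at most $C\Delta\delta$.
- The vote changes by at most $2\delta$, and only when $X^\perp$ meets $V$. That event has probability at most $C\sqrt d\,\Delta$.

Rotation-invariant functions of $z$ have the same law under every prior. This applies to $\Delta$ and to the three errors computed from the uniform law on $V$. By Lemma 7(i), each average error under $p$ therefore differs from its value under the uniform prior by at most
$$C\sqrt d\,\sigma\,(\mathbf E\delta)^{1/2}+\mathbf P(\Delta>1)=o(1/m)\qquad(m\to\infty).$$
The corollary now follows from Theorem 3. ∎

## References

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, 116, 2019.

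R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237, 2020.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *Proceedings of the Conference on Learning Theory*, 2004.

P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

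R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *Journal of Machine Learning Research*, 1:245–279, 2001.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications*, 56, 2012.

P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.

P. M. Long. An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution. *Information Processing Letters*, 87, 2003.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. *SIAM Journal on Mathematics of Data Science*, 6:504–533, 2024.

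M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66:2677, 1991.

R. C. Reilly. Applications of the Hessian operator in a Riemannian manifold. *Indiana University Mathematics Journal*, 26, 1977.

P. Ruján. Playing billiards in version space. *Neural Computation*, 9:99–122, 1997.

R. Schwank and M. Drton. On the distance between mean and geometric median in high dimensions. arXiv:2508.12926, 2025.

M. Talagrand. *Mean Field Models for Spin Glasses*, Volume I. Springer, 2011.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

F.-Y. Wang. *Analysis for Diffusion Processes on Riemannian Manifolds*. World Scientific, 2014.

T. Watkin. Optimal learning with a neural network. *Europhysics Letters*, 21:871, 1993.
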